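\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath}
\usepackage{amsfonts}

\begin{document}
\title{An Elementary Proof of the Cost of Permissionless Liquidity Provision}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{An Elementary Proof of the Cost of Liquidity Provision}
\institute{}
\maketitle

\begin{abstract}
Liquidity providers (LPs) in an automated market maker share fees in proportion to their deposits, so each gains by diluting the others. Ma and Crapis showed that $N\geq 2$ identical LPs retain only a fraction $1/N$ of the fees paid by inelastic traders, which makes their price of anarchy $O(N)$. The result concerns the regime in which liquidity has a positive net cost, the smallest pool at least breaks even, and endowments do not bind. We give an elementary proof. After a known zero-sum normalization of payoffs, one completed square yields both existence and uniqueness of the equilibrium. No derivative, best-response function, concavity check, or analysis of corner solutions is needed. We also recover the $O(1)$ bound for the joint welfare of LPs and elastic traders when the latter gain from trading, and we show that both bounds survive binding endowments.

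\keywords{Automated Market Makers \and Price of Anarchy \and Contests.}
\end{abstract}

\section{Introduction}

An automated market maker (AMM) trades out of a pool of tokens supplied by liquidity providers (LPs). In return for the trading fees, the LPs forgo other uses of their capital and lose money to arbitrageurs, a cost known as \emph{loss-versus-rebalancing} (LVR) \cite{lvr}. Fees are divided pro rata. An LP may therefore profit from a deposit that attracts little new volume, because the deposit diverts fees from the other LPs.

Ma and Crapis \cite{mc} measure the resulting loss. Their main theorem compares $N\geq2$ identical LPs with a monopolist, when liquidity has a positive net cost, the smallest pool at least breaks even, and endowments do not bind. If inelastic traders pay $R$ in fees, then the competitors jointly earn $R/N$, while the monopolist earns $R$ less the net cost of the smallest pool. The price of anarchy is thus $O(N)$.

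The substance of the theorem is the determination of the equilibrium, and in this work we reduce it to one identity. Let $c$ be the net cost of a unit of liquidity. Give each LP a \emph{score}: its profit, plus the average net cost of its rivals, minus $R/N$. Scores create the same incentives as profits, and they add up to at most zero. An LP that deposits $a=(N-1)R/(N^2c)$ while its rivals deposit a total of $s$ scores exactly
\[
\frac{c}{N-1}\cdot\frac{\big(s-(N-1)a\big)^2}{a+s}\;\geq\;0.
\]
If all rivals deposit $a$, their scores are nonnegative, and nothing is left for a deviator. This gives existence. In any equilibrium, each LP scores at least its square, so all the squares vanish. This gives uniqueness.

Sections 2 and 3 describe the model. Section 4 states the results, and Section 5 relaxes the assumptions on deposits. The Appendix proves everything from the model, without using any outside result.

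\subsection{Literature Review}

The model and both price of anarchy theorems are due to Ma and Crapis \cite{mc}, who take the elastic trader from Capponi, Jia, and Zhu \cite{jit}. Their proof computes a best response, which involves a square root, and then solves for a symmetric fixed point. It does not consider asymmetric profiles. Johnson et al.\ \cite{prorata} treat concave pro-rata games by proving concavity, positivity, and symmetry in turn. Tang et al.\ \cite{tang} establish uniqueness in a richer game with budgets and price ranges.

Once the traders' behavior is substituted, the LPs play the lottery contest of Tullock \cite{tullock}, whose equilibrium is classical \cite{so,ch,vojnovic}. The simplest complete derivation we know uses first-order conditions. One excludes profiles in which a player faces no opposition, since the payoff is then discontinuous. One then differentiates, allows for corner solutions, solves the resulting system, and checks concavity to confirm that the solution is an equilibrium. That derivation is not long, but it needs each of these steps. Ours replaces them by one identity that holds for all $s\geq0$, and it treats all profiles alike. It does not even use that the feasible deposits form an interval.

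Two papers are closest in method. The score is the zero-sum form of a contest given by Hwang and Rey-Bellet \cite[Example 2]{hrb}, an instance of the strategic equivalence studied by Moulin and Vial \cite{mv}. Hwang and Rey-Bellet go on to compute best responses, and they obtain uniqueness from strict convexity of the total gain from best responding. The step from individual guarantees and a bound on total payoff to a unique equilibrium is the \emph{enforcement game} argument of Sandomirskiy and Wincelberg \cite[Section 3]{sw}. They apply it to two-player contests and to strictly socially concave games, and they note that coarse correlated equilibrium is also unique in a Tullock contest with linear costs. The convexity of a payoff in the rivals' actions, which lies behind our square, is a defining feature of the socially concave games of Even-Dar, Mansour, and Nadav \cite{emn}.

We claim neither the normalization nor the guarantee argument as new. Our contribution is to join them by the explicit $N$-player identity above, so that no equilibrium has to be established beforehand and no calculus remains.

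\section{Model Setup}

We work in the model of \cite{mc}. A constant product AMM exchanges a risky asset for a num\'eraire during $[0,T]$ and charges a fee $f\in(0,1)$, which is paid out to the LPs. The fundamental price $p$ is a driftless geometric Brownian motion, so its mean is always $p_0>0$. Blocks arrive according to an independent Poisson process. We write $M>0$ for the expected number of blocks, the quantity written $T/\lambda$ in \cite{mc}.

As in \cite{mc}, a liquidity trade in a pool of size $d>0$ is priced against reserves $(d,pd)$. Put $g=1-f$. By the constant product rule, a trader who pays in $u\geq0$ times the reserve of one asset receives $gu/(1+gu)$ times the reserve of the other.

\section{Sequential Game}

The LPs move first and simultaneously. Trading then takes place block by block, and the deposits are returned at time $T$.

\subsection{LP Deposits and Withdrawals}

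Each of $N\geq2$ LPs deposits $d_i\in[0,e_X]$ units of the risky asset together with $p_0d_i$ units of the num\'eraire. Here $e_X>0$ is the endowment, and the pool size is $d=\sum_i d_i$. The benchmark is a monopolist who owns all $N$ endowments and chooses $d\in\{0\}\cup[\epsilon,Ne_X]$, where $\epsilon\in(0,Ne_X]$ is the smallest pool it can open.

\subsection{Arbitrageurs}

Arbitrageurs pay no fees. They align the pool with the fundamental price in each block and reverse the price impact of liquidity trades. Over the whole horizon, arbitrage costs the LPs $A$ per unit of pool value, and the opportunity cost of capital is $r$ per unit. The pool value is $2p_0d$.

\subsection{Liquidity Traders}

Two traders visit a nonempty pool in each block. The \emph{inelastic trader} trades a fixed value $B_D>0$. The \emph{elastic trader} values the risky asset at $\gamma p$ or at $p/\gamma$, according to an independent fair coin, where $\gamma>1+f$. It buys in the first case and sells in the second, and it chooses the amount that maximizes its surplus.

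Let $D(d)$ be the expected total value paid in by these two traders. The profit of LP $i$ is
\begin{equation}\label{eq:profit}
\Pi_i=\frac{d_i}{d}\Big(fD(d)-2p_0d\,(A+r)\Big),
\end{equation}
and all profits are zero if $d=0$.

\section{Main Results}

An equilibrium means a subgame-perfect equilibrium in pure strategies. We begin with the traders, who move last.

\begin{lemma}\label{lem:demand}
Let
\[
\theta=\max\Big\{0,\ \sqrt{\frac{\gamma}{1-f}}-\frac1{1-f}\Big\}.
\]
For $d>0$, the elastic trader has a unique optimal trade, and
\[
D(d)=M(B_D+p_0\theta d).
\]
Its expected total surplus is $\beta d$, where $\beta=\frac12Mp_0(1+1/\gamma)(1-f)\theta^2$.
\end{lemma}

Lemma \ref{lem:demand} turns \eqref{eq:profit} into
\begin{equation}\label{eq:contest}
\Pi_i=R\,\frac{d_i}{d}-c\,d_i,\qquad R=fMB_D,\qquad c=2p_0(A+r)-fMp_0\theta,
\end{equation}
with the convention $0/0=0$. Thus $R$ is the revenue from inelastic demand, and $c$ is the cost of a unit of liquidity net of the elastic fees it attracts. From now on we assume
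\begin{equation}\label{eq:regime}
0<c\epsilon\leq R.
\end{equation}
This is the nontrivial regime studied in \cite{mc}: elastic fees alone do not pay for liquidity, but the smallest pool does not lose money. Set
\[
a=\frac{N-1}{N^2}\cdot\frac Rc.
\]

\begin{lemma}\label{lem:eq}
Assume \eqref{eq:regime} and $e_X\geq a$. There is exactly one equilibrium. In it every LP deposits $a$, so the pool size is
\[
d^*=\frac{N-1}{N}\cdot\frac Rc.
\]
\end{lemma}

The condition $e_X\geq a$ is implicit in \cite{mc}, since the pool size $d^*$ found there is otherwise infeasible. It holds for every $N\geq2$ once $e_X\geq R/(4c)$. Corollary \ref{cor:cap} covers smaller endowments.

\begin{theorem}[Ma and Crapis]\label{thm:lp}
Assume \eqref{eq:regime} and $e_X\geq a$. The aggregate equilibrium profit and the optimal monopoly profit are
\begin{align*}
\Pi^*_{comp}&=\frac RN=\frac1N\,fMB_D,\\
\Pi^*_{mon}&=R-c\epsilon=fMB_D+fMp_0\theta\epsilon-2p_0\epsilon(A+r).
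\end{align*}
Consequently,
\[
PoA_{LP}=\frac{\Pi^*_{mon}}{\Pi^*_{comp}}=\Big(1-\frac{c\epsilon}{R}\Big)N=O(N).
\]
\end{theorem}

Theorem \ref{thm:lp} gives exactly linear growth whenever $c\epsilon<R$. Moreover, the competitive profit does not depend on $c$. A rebate of LVR therefore leaves it unchanged, as long as the hypotheses continue to hold.

Our monopoly profit is the one derived in the appendix of \cite{mc}. The expression printed in the theorem there doubles the elastic fees and multiplies the costs by $fM$. It disagrees with \eqref{eq:profit}, and we regard it as a misprint.

The second theorem of \cite{mc} adds the elastic trader's surplus to both sides of the comparison.

\begin{theorem}[Ma and Crapis]\label{thm:full}
Assume \eqref{eq:regime}, $e_X\geq a$, and $\beta>0$. Then, uniformly in $N$,
\[
PoA=\frac{\Pi^*_{mon}+\beta\epsilon}{\Pi^*_{comp}+\beta d^*}\leq\max\Big\{\frac{\beta}{c},\frac{c}{\beta}\Big\}=O(1).
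\]
\end{theorem}

Theorem \ref{thm:full} holds because each unit of profit that the LPs compete away becomes $\beta/c$ units of trader surplus. The hypothesis $\beta>0$ means $\gamma>1/(1-f)$, which is the condition for the trade sizes in \cite{mc} to be positive. Without it the elastic trader abstains and $PoA=PoA_{LP}$.

\section{Constrained Deposits}

The proof of Lemma \ref{lem:eq} asks little of the set of feasible deposits. We first let the endowments bind.

\begin{corollary}\label{cor:cap}
Assume \eqref{eq:regime} and $e_X<a$. In the unique equilibrium every LP deposits $e_X$, so $d^*=Ne_X$ and $\Pi^*_{comp}=R-cNe_X>R/N$. Hence $PoA_{LP}\leq N$. If $\beta>0$, the bound of Theorem \ref{thm:full} also holds.
\end{corollary}

Corollary \ref{cor:cap} shows that $e_X\geq a$ is necessary for the formula $R/N$, but for neither asymptotic bound.

We next allow gaps in the feasible sets and randomization. A \emph{coarse correlated equilibrium} is a distribution over deposit profiles under which no LP gains in expectation by switching to a fixed deposit. Mixed equilibria are special cases.

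\begin{corollary}\label{cor:cce}
Assume \eqref{eq:regime}, and let each LP choose from its own bounded Borel subset of $[0,\infty)$ that contains $a$. The only coarse correlated equilibrium of the deposit game has every LP deposit $a$ with probability one.
\end{corollary}

The profit $R/N$ is therefore unaffected by unequal endowments, minimum deposits, or indivisible tokens, provided that every LP can still deposit $a$.

\section{Appendix}

\subsection{Proof of Lemma \ref{lem:demand}}

Suppose the elastic trader pays in $u\geq0$ times the relevant reserve, a value of $pdu$. Its surplus is $pd\,\varphi(u)$ when it buys and $pd\,\varphi(u)/\gamma$ when it sells, where
\[
\varphi(u)=\frac{\gamma gu}{1+gu}-u.
\]
If $\gamma g\leq1$, then $\theta=0$ and $\varphi(u)<0=\varphi(0)$ for all $u>0$. Otherwise $\gamma g=(1+g\theta)^2$, and so
\[
\varphi(u)=g\theta^2-\frac{g(u-\theta)^2}{1+gu}.
\]
In both cases $u=\theta$ is the unique maximizer and $\varphi(\theta)=g\theta^2$. A block thus has volume $B_D+p\theta d$, and its surplus, averaged over the coin, is $\frac12(1+1/\gamma)pd\,g\theta^2$. Summing over blocks and taking expectations gives both formulas. \qed

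\subsection{Proof of Lemma \ref{lem:eq}}

Define the score of an LP that deposits $x$ while its rivals deposit a total of $s$ by
\[
W(x,s)=\Big(\frac{Rx}{x+s}-cx\Big)+\frac{cs}{N-1}-\frac RN.
\]
The bracket is the profit \eqref{eq:contest}, and the other terms do not involve $x$. Maximizing the profit is therefore the same as maximizing the score.

For any profile, put $s_i=d-d_i$. The shares $d_i/d$ add up to at most one, and $\sum_i s_i=(N-1)d$, so
\begin{equation}\label{eq:sum}
\sum_i W(d_i,s_i)\leq R-cd+cd-R=0.
\end{equation}
Substituting $R=N^2ac/(N-1)$ gives, for every $s\geq0$,
\begin{equation}\label{eq:square}
\frac{N-1}{c}\,W(a,s)=\frac{N^2a^2}{a+s}-2Na+(a+s)=\frac{\big(s-(N-1)a\big)^2}{a+s}.
\end{equation}

\emph{Existence.} Suppose that all LPs other than $i$ deposit $a$. Whatever $i$ deposits, their scores are nonnegative by \eqref{eq:square}, so the score of $i$ is at most zero by \eqref{eq:sum}. By \eqref{eq:square}, depositing $a$ attains zero. Hence $(a,\dots,a)$ is an equilibrium.

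\emph{Uniqueness.} In an equilibrium no LP gains by switching to $a$, so
\[
\sum_i W(a,s_i)\leq\sum_i W(d_i,s_i)\leq0.
\]
By \eqref{eq:square}, this forces $s_i=(N-1)a$ for every $i$. Summing gives $d=Na$, and so $d_i=d-s_i=a$. \qed

\subsection{Proof of Theorem \ref{thm:lp}}

By \eqref{eq:contest}, a pool of size $d>0$ earns $R-cd$ in total. At $d=d^*$ this equals $R/N$. Since $c>0$, the monopolist's best nonempty pool has size $\epsilon$, and by \eqref{eq:regime} its profit $R-c\epsilon$ is at least that of the empty pool. Dividing the two profits gives $PoA_{LP}$. \qed

\subsection{Proof of Theorem \ref{thm:full}}

For $0<d\leq R/c$, the joint welfare is $c\,(R/c-d)+\beta d$. It lies between $(R/c)\min\{c,\beta\}$ and $(R/c)\max\{c,\beta\}$. Both $\epsilon$ and $d^*$ belong to $(0,R/c]$, and the bound follows. \qed

\medskip
The argument works with any positive coefficient in place of $\beta$. In particular, it covers the coefficient $\frac12p\,\Gamma$ printed in \cite{mc}, which differs from our $\beta$. That coefficient is positive because the $\Gamma$ given there equals $(1+\gamma)(1-1/\sqrt{\gamma g})^2+2(\gamma-1)/\sqrt{\gamma g}$.

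\subsection{Proof of Corollary \ref{cor:cap}}

Let $c'=(N-1)R/(N^2e_X)>c$, and let $W'$ be the score with $c'$ in place of $c$. It satisfies \eqref{eq:sum} and \eqref{eq:square} with $(c',e_X)$ in place of $(c,a)$. So does
\[
W'(x,s)-(c'-c)(e_X-x),
\]
because the subtracted term is nonnegative on $[0,e_X]$ and vanishes at $x=e_X$. This function differs from the true profit by terms that do not involve $x$. The existence and uniqueness arguments of Lemma \ref{lem:eq} therefore apply with $e_X$ in place of $a$.

The aggregate profit is $R-cNe_X>R-cNa=R/N$. The monopolist still earns $R-c\epsilon<R$, so $PoA_{LP}\leq N$. Finally, $Ne_X\in(0,R/c]$, so the proof of Theorem \ref{thm:full} is unchanged. \qed

\subsection{Proof of Corollary \ref{cor:cce}}

The existence argument of Lemma \ref{lem:eq} covers every nonnegative deviation, so $(a,\dots,a)$ is an equilibrium. Scores are bounded on the feasible profiles. In any coarse correlated equilibrium, the deviation to $a$ and \eqref{eq:sum} give
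\[
\sum_i\mathbb{E}\,W(a,s_i)\leq\sum_i\mathbb{E}\,W(d_i,s_i)\leq0.
\]
By \eqref{eq:square}, almost surely $s_i=(N-1)a$ for all $i$, and hence $d_i=a$ for all $i$. \qed

\end{document}
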